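# Imposing Bounds by Separable Subproblems: The Trade-off between Degree and Number of Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bundle, splitting and interior point methods often handle $m$ sign constraints on a convex function $f$ by repeatedly minimizing $f$ plus a separable quadratic. We determine, up to logarithmic factors, what is gained by raising the degree. Let $f$ be normalized and accessible only through an oracle that minimizes $f$ plus a separable convex polynomial of degree at most $p$. For $2\le p\le c\sqrt m$ and $e^{-p\sqrt m}\le\varepsilon\le m^{-3}$, the worst-case number of calls needed for accuracy $\varepsilon$ is $(\sqrt m/p)\ln(1/\varepsilon)$, within a factor $O(\ln m)$ in either direction. The lower bound holds for randomized methods, even if each subproblem may also retain any fixed fraction less than one of the constraints. We further show that a box-constrained solver of fixed relative accuracy cannot be refined to accuracy $m^{-3}$ in $o(\sqrt m/\ln m)$ calls. The hard functions are differentiable and strongly convex, but not quadratic.

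**Key Words.** Convex optimization, bound constraints, proximal bundle method, interior point methods, oracle complexity, iterative refinement.

**MSC 2020.** 90C25, 90C60; Secondary 90C51, 68Q17.

## 1 Introduction

Many convex functions are much easier to minimize without bounds than with them. For such functions the problem

$$f^*:=\min\{f(y):y\in\mathbb R^m_+\} \tag{1.1}$$

is commonly solved through a sequence of subproblems

$$\min_{y\in\mathbb R^m} f(y)+\varphi(y),\qquad \varphi(y)=\sum_{i=1}^m\varphi_i(y_i), \tag{1.2}$$

in which simple convex terms $\varphi_i$ stand in for the bounds.

The spectral bundle method of Helmberg and Kiwiel [9] is an example. Its model of the objective is the maximum eigenvalue of a small matrix, and passing all $m$ sign constraints to the subproblem solver would be too expensive. The inner loop therefore solves (1.2) with $\varphi_i(y_i)=\frac u2(y_i-\hat y_i)^2-\eta_iy_i$ and updates the multipliers $\eta$. One update per evaluation keeps the outer method convergent. No bound is given on the work needed to impose the constraints accurately, but the experiments of [9] suggest that it grows with the number of positive multipliers.

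Three remedies suggest themselves. The subproblem could retain a working set of bounds. It could use terms $\varphi_i$ of higher degree. Or it could include all bounds at low accuracy, followed by restarts on rescaled boxes. We study all three in a black-box model.

Let $\mathcal F_m$ be the class of convex $f:\mathbb R^m\to\mathbb R$ for which (1.1) has a solution in $[0,1]^m$ and $f\le f^*+1$ on $[0,1]^m$. A *$(p,\theta)$-query* consists of closed proper convex functions $\varphi_i$, at least $\theta m$ of which are polynomials of degree at most $p$. The others are arbitrary, so they may be exact bounds, and their indices may change from call to call. The oracle returns a solution $y$ of (1.2), if there is one, together with $f(y)$ and some $s\in\partial f(y)$ with $-s\in\partial\varphi(y)$.

Let $Q(m,p,\theta,\varepsilon)$ be the least number of calls with which a randomized method finds, for every $f\in\mathcal F_m$ and with probability at least $1/2$, a point $y\ge0$ with $f(y)\le f^*+\varepsilon$. Computation between calls is free. Our main result, Theorem 4.4, is

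$$\frac{c}{\ln m}\cdot\frac{\sqrt m}{p}\ln\frac1\varepsilon\ \le\ Q(m,p,\theta,\varepsilon)\ \le\ C\ln m\cdot\frac{\sqrt m}{p}\ln\frac1\varepsilon \tag{1.3}$$

for $2\le p\le c\sqrt m$ and $e^{-p\sqrt m}\le\varepsilon\le m^{-3}$. Here $C$ is absolute and $c>0$ depends only on $\theta\in(0,1]$.

Thus a higher degree does beat the square-root bound of interior point methods, but essentially only in proportion to $p$. No degree $p=m^{o(1)}$ lowers the exponent $1/2$. Retaining 99% of the bounds in every subproblem does not lower it either. Theorem 5.1 gives a similar limit for restarts.

For $p=2$, the upper bound goes back to Renegar [15] in linear programming. Tran-Dinh, Kyrillidis and Cevher [18] obtained it for proximal steps on a general convex $f$. Higher-degree oracles were studied by Adil, Bullins, Jambulapati and Sidford [1]. They reduce $\ell_s$ regression with finite $s>p$ to smoothed $\ell_p$ regression, with an exponent of $m$ below $1/(p+1)$. By (1.3), sign constraints on a general convex function behave quite differently.

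The lower bounds for interior point methods in [17, 5, 2] concern particular families of methods on linear programs. Those for proximal oracles in [19, 1, 6] do not allow a separate term to be chosen for each coordinate. We know of no published lower bound that covers the queries above.

Our upper bound combines the usual monotonicity argument [12] with Chebyshev approximation and, in the spirit of [13], a budget of excess weights. The lower bound hides a chain of coordinates, as is customary since [14]. Shielding the chain from large queries follows the idea of the wall function in [4]. The new ingredient is a link of the chain that true bounds always pass, but at which polynomials of low degree are stopped exactly with constant probability.

Two restrictions should be kept in mind. The proof uses the separability of $\varphi$. Also, the hard functions are nonlinear, so we claim no lower bound on the number of linear systems needed for linear or quadratic programming.

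Section 2 presents the method behind the upper bound. The hard functions are constructed in §3, and (1.3) is proved in §4. Section 5 treats inexact solvers and bundle subproblems. An appendix collects the notation of the lower bound.

## 2 Path following with polynomial subproblems

Let $m\ge2$ and $0<\varepsilon\le1$, and let $e$ denote a vector of ones. It suffices to minimize $f$ over the unit box, whose slacks are $\sigma_i(y):=y_i$ and $\sigma_{m+i}(y):=1-y_i$. We replace the barrier term $-\ln r$ by a convex polynomial $\Pi$, so that $G:=-\Pi'$ imitates $1/r$.

**Algorithm 2.1**

Input: a nonconstant polynomial $G$ that is nonincreasing on $\mathbb R$, and a step $h\in(0,1]$.

*Step 0 (Initialization).* Set $\hat y=e/2$ and $\mu=4$.

*Step 1 (Stopping criterion).* If $3m\mu\le\varepsilon$, return $\hat y$.

*Step 2 (Subproblem).* Find a minimizer $y^+$ of $f(y)+\frac{\mu}{1+h}\sum_{k=1}^{2m}\Pi\big(\sigma_k(y)/\sigma_k(\hat y)\big)$.

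*Step 3 (Update).* Replace $\hat y$ by $y^+$ and $\mu$ by $\mu/(1+h)$. Go to Step 1.

The minimizer exists because $\Pi$ grows superlinearly. We say that an interior point $\hat y$ of the box *has weights* $\omega\in\mathbb R^{2m}_+$ if

$$\hat s:=\mu\sum_k\omega_k\frac{\nabla\sigma_k}{\sigma_k(\hat y)}\in\partial f(\hat y).$$

For a solution $y^*$ in the box, this implies

$$f(\hat y)-f^*\le\langle\hat s,\hat y-y^*\rangle\le\mu\sum_k\omega_k. \tag{2.1}$$

Every $s\in\partial f(e/2)$ has $\|s\|_1\le2$, since $f$ varies by at most 1 on the box. Hence the starting point has weights $\omega\ge e$ with $\|\omega-e\|_1\le1/4$.

At Step 2, put $r_k:=\sigma_k(y^+)/\sigma_k(\hat y)$. The optimality condition and the monotonicity of $\partial f$ give

$$\sum_k(1-r_k)\big[G(r_k)-(1+h)\omega_k\big]\le0. \tag{2.2}$$

If all $r_k$ and $G(r_k)$ are positive, then $y^+$ has weights $\omega_k^+=r_kG(r_k)$ for the new $\mu$.

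In a long step a slack may have to grow by a large factor $M$. We allow this, but prevent it from shrinking by more than a constant factor. That requires degree only about $\sqrt M$.

**Lemma 2.2** *Let $1\le R\le m$ and $M=8R$. There is a nonincreasing polynomial $G$ with $\deg\Pi\le C_1\sqrt R\ln m$, where $C_1$ is absolute, such that*

$$G(r)\ge\frac1r\ \text{ on }[\tfrac1{16},M],\qquad G(r)\le\frac1r+\frac1{32mM}\ \text{ on }[\tfrac18,M],\qquad G(\tfrac1{16})\ge M.$$

**Proof.** Put $\vartheta:=1/(32mM(96+M))$ and $d:=\lceil\sqrt{8M}\log_2(2/\vartheta)\rceil$. The Chebyshev polynomial $T_d$ satisfies $T_d(1+x)\ge\frac12(1+\sqrt{2x})^d\ge1/\vartheta$ for $x\ge1/(16M)$. Define

$$E_a(r):=T_d\Big(\frac{M+a-2r}{M-a}\Big),\qquad A(r):=\frac1r\Big(1-\frac{E_{1/16}(r)}{E_{1/16}(0)}\Big).$$

Then $A$ is a polynomial, and $|A(r)^2-r^{-2}|\le3\vartheta r^{-2}$ on $[\frac1{16},M]$. Moreover, $|E_{1/8}|\le1$ on $[\frac18,M]$ and $E_{1/8}\ge1/\vartheta$ on $[\frac1{16},\frac3{32}]$. These estimates give all three inequalities for

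$$G(r):=\frac1M+48\vartheta+\int_r^M\big(A^2+\vartheta E_{1/8}^2\big).$$

This polynomial is nonincreasing, and $\deg\Pi=2d+2$. □

**Lemma 2.3** *Suppose that either*

(a) *$G(r)=2-r$ and $h=1/(8\sqrt m)$, or*

(b) *$G$ is given by Lemma 2.2 and $h=\sqrt{R/m}$.*

*Then Algorithm 2.1 returns $\hat y\ge0$ with $f(\hat y)\le f^*+\varepsilon$ after $\lceil\ln(12m/\varepsilon)/\ln(1+h)\rceil$ calls.*

**Proof.** By (2.1), it suffices to show that all iterates are interior and have weights with sum at most $3m$.

(a) Suppose $\|\omega-e\|\le1/4$. By (2.2), $\|r-e\|\le\|(1+h)\omega-e\|\le1/2$. So $y^+$ is interior, and $\omega_k^+=1-(1-r_k)^2$ gives $\|\omega^+-e\|\le1/4$.

(b) We show that the conditions $\omega\ge e$ and $\sum_k(\omega_k-1)\le R$ are preserved. Let $\Delta_k$ be the $k$th term of (2.2). If $r_k\in[\frac1{16},M]$, then $\omega_k^+:=r_kG(r_k)\ge1$ and

$$\begin{aligned}\Delta_k&=\frac{(1-r_k)^2}{r_k}-h(1-r_k)-(1+h)(1-r_k)(\omega_k-1)+\frac{1-r_k}{r_k}(\omega_k^+-1)\\&\ge-\frac{h^2}4-2(\omega_k-1)+7(\omega_k^+-1)-\frac1{4m}.\end{aligned}$$

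For the last term we used $(1-r_k)/r_k\ge7$ if $r_k\le1/8$, and $\omega_k^+-1\le1/(32m)$ otherwise. Thus these $\Delta_k$ sum to at least $-3R$.

If $r_k<1/16$, then $\Delta_k\ge\frac{15}{16}(M-4R)>3R$. If $r_k>M$, then $G(r_k)\le1/4$ and $\Delta_k\ge\frac34(M-1)>3R$. By (2.2), neither case occurs. Hence $y^+$ is interior, and summation gives $7\sum_k(\omega_k^+-1)\le3R$. □

## 3 A family of hard functions

Fix $\theta\in(0,1]$ and $\kappa\ge1$. For polynomial queries we shall take $\kappa=2p^2$. Put

$$K:=\sqrt{30\kappa},\quad p_0:=\frac{\theta^2}8,\quad\beta_0:=\frac{300}{\sqrt m},\quad\beta:=\frac{8\beta_0}{p_0},\quad\delta:=216K\beta,\quad\rho_l:=(1-3\delta)^l.$$

We assume $\kappa\le cm$ for a sufficiently small $c=c(\theta)>0$. Then $\delta\le1/6$, $K\le\sqrt m$, and $m$ is as large as needed in terms of $\theta$.

### 3.1 Construction

Let $1\le N\le\theta m/8$ and choose distinct indices $a_0,b_0,\dots,a_{N-1},b_{N-1}$. The pair $(a_l,b_l)$ is called *link* $l$. Let

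$$P:=\{\xi\in\mathbb R^N:1\ge\xi_1\ge\dots\ge\xi_N\ge0\},$$

with the convention $\xi_0=1$. The vertices of $P$ are $\chi^0,\dots,\chi^N=e$, where $\chi^j$ has $j$ leading ones and zeros elsewhere. For $\xi,\lambda\in P$ define

$$\begin{aligned}w(\xi)&:=\sum_{l=0}^{N-1}\rho_l\big[K(\xi_l+\xi_{l+1})e_{a_l}-K^{-1}(\xi_l-\xi_{l+1})e_{b_l}\big],\\ v(\lambda)&:=\sum_{l=0}^{N-1}\rho_l\big[K(\lambda_l+\lambda_{l+1})e_{b_l}-K^{-1}(\lambda_l-\lambda_{l+1})e_{a_l}\big].\end{aligned}$$

The solution of (1.1) will be $w^*:=w(e)$, and its multiplier will be $v^*:=v(e)$. A partial solution $w(\chi^j)$, $j<N$, violates just the bound $b_j$. Multiplying out gives

$$\tfrac12\langle v(\lambda),w(\xi)\rangle=-\sum_{l=1}^Nc_l(1-\xi_l\lambda_l), \tag{3.1}$$

where $c_l:=\rho_{l-1}^2-\rho_l^2$ for $l<N$ and $c_N:=\rho_{N-1}^2$. Note that $c_l\ge6\delta\rho_l^2$.

Next we charge for each link used, at a price that grows with the size of the query. Let $\psi(r)$ equal $2$ on $[0,1]$, $2+(r-1)^2/4$ on $[1,3]$, and $r$ on $[3,\infty)$. Then $\psi(r)\ge\max\{2,r\}\ge1+r/2$. Writing $w=w(\xi)$ and $v=v(\lambda)$, define

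$$\begin{aligned}\Psi(z,\lambda)&:=\tfrac12\|z\|^2-\delta\sum_{l=1}^N\rho_l^2\big[\lambda_l\psi(\|z\|/\rho_l)+\tfrac12\lambda_l^2\big],\\ L(y,\xi;g,\lambda)&:=\langle v,y-\tfrac12w\rangle+\langle g,y-w\rangle+\Psi(y-w,\lambda)-\Psi(g,\xi),\\ F(y)&:=\min_{\xi\in P}\ \max_{g\in\mathbb R^m,\ \lambda\in P}L(y,\xi;g,\lambda).\end{aligned}$$

**Lemma 3.1**

(a) *$L$ is strongly convex in $(y,\xi)$ and strongly concave in $(g,\lambda)$. The function $F$ is strongly convex and differentiable.*

(b) *$\min_{y\ge0}F(y)=F(w^*)=0$, and $f(y):=F(2Ky)/(10K^2m)$ belongs to $\mathcal F_m$.*

(c) *If $y\ge0$ and $F(y)\le\delta\rho_N^2$, then $\{i:y_i>\rho_N\}=\{a_0,\dots,a_{N-1}\}$.*

**Proof.** (a) The function $r\mapsto\rho_l^2\psi(r/\rho_l)$ is $C^1$, and it is constant for $r\le\rho_l$. Its first derivative is at most $\rho_l$, and its piecewise second derivative is at most $3\rho_l/(2r)$. Since $\sum_{l:\rho_l\le r}\rho_l\le r/(3\delta)$, it follows that

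$$\Psi(\cdot,\lambda)-\tfrac14\|\cdot\|^2\text{ is convex},\qquad\nabla_z\Psi(z,\lambda)=t'z\ \text{ for some }t'\in[\tfrac23,1]. \tag{3.2}$$

Also, $\Psi$ is strongly concave in $\lambda$. This proves the claims on $L$, with uniform moduli, and hence the strong convexity of $F$.

Let $\xi$ attain the minimum in $F(y)$. Then $\max_{g,\lambda}L(\cdot,\xi;g,\lambda)$ majorizes $F$ and touches it at $y$. It is differentiable, because the maximizer is unique. So $F$ is differentiable at $y$, with gradient $\nabla_yL$.

(b) For $\lambda\in P$ we have $\Psi(0,\lambda)-\Psi(0,e)\le3\delta\sum_l\rho_l^2(1-\lambda_l)$. Taking $g=0$ and $\lambda=e$, we obtain from (3.1) and (3.2)

$$F(y)\ge\langle v^*,y\rangle+\min_{\xi\in P}\Big\{\tfrac14\|y-w(\xi)\|^2+3\delta\sum_{l=1}^N\rho_l^2(1-\xi_l)\Big\}. \tag{3.3}$$

As $v^*\ge0$, this shows that $F\ge0$ on $\mathbb R^m_+$. For $\xi=e$ and $z=y-w^*$, the same relations give

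$$L\le\langle v,z\rangle+\langle g,z\rangle+\tfrac12\|z\|^2-\tfrac14\|g\|^2\le2K\|z\|_1+\tfrac32\|z\|^2.$$

Thus $F(w^*)=0$, and $F\le10K^2m$ on the box $[0,2K]^m$, which contains $w^*$.

(c) The minimizing $\xi$ in (3.3) satisfies $\xi_l\ge2/3$ for all $l$ and $\|y-w(\xi)\|<\rho_N$. The entries of $w(\xi)$ are at least $2\rho_N$ at the indices $a_l$ and nonpositive elsewhere. □

### 3.2 Truncated answers

Fix a separable query $\varphi$ to the oracle of $F$. By Lemma 3.1(a) and [16, §37], $L+\varphi$ has a unique saddle point. The answer of the oracle is unique as well. It consists of $y$, $L$ and $\nabla_yL$ at that point.

For $1\le J\le N$, restrict $\xi$ and $\lambda$ to $P_J:=\{\xi\in P:\xi_J=0\}$. The same three quantities at the restricted saddle point form the *$J$-truncated answer*. It depends only on $\varphi$ and on links $0,\dots,J-1$. We look for conditions under which it is the true answer.

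In the rest of this section, $(y,\xi;g,\lambda)$ is the restricted saddle point, $z:=y-w$ and $s:=\nabla_yL$. Stationarity in $g$ and $y$, together with (3.2), yields

$$\|g\|\ge\|z\|,\qquad s=v+tz\ \text{ for some }t\in[1,3],\qquad-s\in\partial\varphi(y). \tag{3.4}$$

Let $n_i$ be the unique number with $-n_i\in\partial\varphi_i(n_i)$, and let

$$\Gamma_i:=\{(x,q)\in\mathbb R^2:q-n_i\in\partial\varphi_i(n_i+x)\}.$$

This is a maximal monotone graph through the origin. Both $n_i$ and $\Gamma_i$ depend on the query alone. Put $X_l:=|n_{a_l}|+|n_{b_l}|$ for $l<N$, and $X_l:=0$ for $l\ge N$.

By (3.4), the point $(y_i-n_i,\,n_i-s_i)$ lies on $\Gamma_i$ and on the line $tx+q=tw_i-v_i+(1-t)n_i$. Compare it with the unique point $(x,q)\in\Gamma_i$ on the line $tx+q=tw_i-v_i$. By monotonicity, the differences of their coordinates satisfy $t|\Delta x|+|\Delta q|=(t-1)|n_i|$. Hence

$$|y_i-x|\le3|n_i|,\qquad|s_i+q|\le3|n_i|, \tag{3.5}$$

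$$|z_i|\ge|n_i|/3\quad\text{if }w_i=v_i=0. \tag{3.6}$$

Denote the comparison point by $(x_l,q_l)$ for $i=a_l$, and by $(-x_l',-q_l')$ for $i=b_l$. Then

$$\begin{aligned}tx_l+q_l&=\rho_l\big[tK(\xi_l+\xi_{l+1})+K^{-1}(\lambda_l-\lambda_{l+1})\big],\\ tx_l'+q_l'&=\rho_l\big[K(\lambda_l+\lambda_{l+1})+tK^{-1}(\xi_l-\xi_{l+1})\big].\end{aligned} \tag{3.7}$$

In particular, $x_l,q_l,x_l',q_l'\ge0$.

Call link $l$ *calm* if $\sum_{i=l}^jX_i\le6\beta\|z\|(j-l+1)$ for all $j\ge l$. At a calm link, the following two tests show that it does not pay for $\xi$ and $\lambda$, respectively, to go further along the chain:

$$q_l'<K^2(q_l+X_l)+\tfrac14K\delta\rho_l, \tag{3.8a}$$

$$x_l<K^2(x_l'+X_l)+\tfrac14K\delta\rho_l. \tag{3.8b}$$

**Lemma 3.2** *At a calm link $l<J$, (3.8a) implies $\xi_{l+1}=0$, and (3.8b) implies $\lambda_{l+1}=0$. If each test holds at some calm link before $J$, then the $J$-truncated answer is the true answer.*

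**Proof.** The point $\xi$ maximizes the linear function $-\langle\nabla_\xi L,\cdot\rangle$ over $P_J$. Let $U_j$ be the value of this function at $\chi^j$, for $0\le j\le N$. The derivative of $L$ with respect to $w$ is $\frac12v-s$. By (3.1), for $j>l$,

$$\begin{aligned}U_j-U_l&=\langle s,w(\chi^j)-w(\chi^l)\rangle-\sum_{i=l+1}^j\Big(c_i\lambda_i+\delta\rho_i^2\big[\psi(\|g\|/\rho_i)+\xi_i\big]\Big)\\&\le\langle s,w(\chi^j)-w(\chi^l)\rangle-\tfrac14\delta\rho_l^2-\tfrac12\delta\|z\|\sum_{i=l+1}^j\rho_i.\end{aligned} \tag{3.9}$$

Here we used $\psi(r)\ge1+r/2$, $\|g\|\ge\|z\|$ and $\rho_{l+1}\ge\rho_l/2$. Next,

$$w(\chi^j)-w(\chi^l)=\rho_l(Ke_{a_l}+K^{-1}e_{b_l})+2K\sum_{l<i<j}\rho_ie_{a_i}+\rho_j(Ke_{a_j}-K^{-1}e_{b_j}),$$

where the last term is absent if $j=N$. We apply (3.5) and drop the nonpositive contributions of $q_i$ and $q_i'$ for $i>l$. With (3.8a), this gives

$$\begin{aligned}\langle s,w(\chi^j)-w(\chi^l)\rangle&\le\rho_l\big(K^{-1}q_l'-Kq_l+3KX_l\big)+6K\sum_{i=l+1}^j\rho_iX_i\\&<\tfrac14\delta\rho_l^2+6K\sum_{i=l}^j\rho_iX_i.\end{aligned}$$

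Since $l$ is calm and the $\rho_i$ decrease, summation by parts yields

$$6K\sum_{i=l}^j\rho_iX_i\le36K\beta\|z\|\sum_{i=l}^j\rho_i\le108K\beta\|z\|\sum_{i=l+1}^j\rho_i.$$

As $108K\beta=\delta/2$, (3.9) shows that $U_j<U_l$ whenever $l<j\le N$. Now $\xi$ is a convex combination of maximizing vertices of $P_J$, and $\chi^l\in P_J$. Therefore $\xi_{l+1}=0$, and $\xi$ maximizes the linear function over all of $P$.

The argument for $\lambda$ is the same. The derivative of $L$ with respect to $v$ is $y-\frac12w$. So the inequality in (3.9) holds for $\langle\nabla_\lambda L,\cdot\rangle$, with $\langle y,v(\chi^j)-v(\chi^l)\rangle$ as its first term. In the estimate of this term, $K^{-1}x_l-Kx_l'$ replaces $K^{-1}q_l'-Kq_l$, and (3.8b) applies.

If both tests hold, the restricted saddle point satisfies all optimality conditions of the unrestricted convex-concave problem. □

### 3.3 Links that stop the chain

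A true sign constraint allows an increase at no cost and resists a decrease with any force. The next definition excludes such extreme asymmetry. Call index $i$ *regular* if

$$(x,q),(-x',-q')\in\Gamma_i,\quad x'\ge0,\quad x>\kappa(x'+|n_i|)\quad\Longrightarrow\quad q'\le q.$$

**Lemma 3.3** *Let $\kappa\ge2p^2$ and let $\varphi_i$ be a convex polynomial of degree at most $p$. Then for all $n\in\mathbb R$ and $0\le\kappa x'<x$,*

$$\varphi_i'(n)-\varphi_i'(n-x')\le\varphi_i'(n+x)-\varphi_i'(n).$$

*In particular, $i$ is regular.*

**Proof.** Call the left side $q'$ and the right side $q$. On $[n,n+x]$, the polynomial $\varphi_i'-\varphi_i'(n)-q/2$ has absolute value at most $q/2$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$q'+\tfrac q2\le\tfrac q2\,T_p(1+2/\kappa)\le\tfrac q2\cosh(2p/\sqrt\kappa)\le\tfrac32q.\qquad□$$

The terms at $a_l$ and $b_l$ may differ, so we must compare them at a suitable scale. Let $H:=\lceil\log_2m\rceil$ and $\mathcal G:=\{0,2^{-H},\dots,\frac12,1\}$. For a link $l$ and a pair $(\bar\xi,\bar\lambda)\in\mathcal G^2$, put $\tau:=\frac12K\rho_l\max\{\bar\xi,\bar\lambda\}$. If $\tau>0$, define the extended real numbers

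$$R_i:=\begin{cases}\inf\{q:(x,q)\in\Gamma_i,\ x\ge\tau\}&\text{if }\bar\xi\ge\bar\lambda,\\-\sup\{x:(x,q)\in\Gamma_i,\ q<\tau\}&\text{if }\bar\xi<\bar\lambda.\end{cases}$$

Link $l$ *resists* $(\bar\xi,\bar\lambda)$ if $\tau=0$, or if $b_l$ is regular and $R_{a_l}\ge R_{b_l}$. This property does not involve the saddle point.

**Lemma 3.4** *Round $\xi_l$ and $\lambda_l$ down to $\bar\xi,\bar\lambda\in\mathcal G$, and suppose that link $l$ resists $(\bar\xi,\bar\lambda)$. Then (3.8a) or (3.8b) holds. Moreover, (3.8a) holds if $\lambda_l=0$, and (3.8b) holds if $\xi_l=0$.*

**Proof.** We drop the subscript $l$ from $a,b,x,q,x',q',X$. By (3.7), both $x$ and $q'$ are at most $\frac52K\rho_l\max\{\xi_l,\lambda_l\}$. If $\tau=0$, this maximum is below $1/m\le\delta/10$, and both tests hold.

Let $\tau>0$. Then $K\rho_l\max\{\xi_l,\lambda_l\}\le4\tau$, so $x,q'\le10\tau$. Consequently,

$$q\ge\tau\ \Longrightarrow\ \text{(3.8a)},\qquad\kappa(x'+X)\ge\tau/3\ \Longrightarrow\ \text{(3.8b)}. \tag{3.10}$$

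*Case $\bar\xi\ge\bar\lambda$.* Here $\xi_l>0$, and $tx+q\ge2t\tau$ by (3.7). Suppose that (3.8a) fails. Then $q<\tau$, hence $x>\tau$, and so $q'>q\ge R_a\ge R_b$. Thus some $(\hat x,\hat q)\in\Gamma_b$ has $\hat x\ge\tau$ and $\hat q<q'$. Regularity of $b$ gives $\tau\le\hat x\le\kappa(x'+X)$, and (3.8b) follows from (3.10).

It remains to see that $\lambda_l>0$ in this situation. Otherwise (3.7) gives $x'\le4\tau/K^2$. Then $\kappa X\ge\tau/2$ and $q'\le20\kappa X$, so (3.8a) would hold.

*Case $\bar\xi<\bar\lambda$.* Here $\lambda_l>0$ and $tx'+q'\ge2\tau$. Suppose that (3.8b) fails. Then $x'<\tau/3$ by (3.10), hence $q'>\tau$. Regularity of $b$ now gives $-R_b\le\kappa(x'+X)$. If $q<\tau$, then $x\le-R_a\le-R_b$, and (3.8b) would hold. So $q\ge\tau$, which yields (3.8a). Finally $\xi_l>0$, since otherwise (3.7) gives $q\le4\tau/K^2<\tau$. □

## 4 Complexity

From now on the $2N$ indices are drawn uniformly at random without replacement. We first show that a query chosen with knowledge of the first $k$ links can usually be answered from the first $k+W$ links, where $W=O(\ln m)$.

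Let $W:=C_2(H+1)$, with an integer $C_2=C_2(\theta)$ so large that $p_0W\ge40$ and

$$\binom{W+H+1}{H+1}^2\exp(-p_0W/8)\le\frac1{100}. \tag{4.1}$$

This is possible because the binomial coefficient is at most $(3(C_2+1))^{H+1}$. If only $(2,\theta)$-queries are allowed, we take $W:=\lceil40/p_0\rceil$ instead. In both cases $\beta_0W\le1/2$, since $m$ is large.

Let $k+W\le N$. Fix links $0,\dots,k-1$ and a query with at least $\theta m$ regular indices. Call the block of links $k,\dots,k+W-1$ *obstructing* if, for every two nonincreasing sequences $(\bar\xi_l)$ and $(\bar\lambda_l)$ in $\mathcal G$, at least $p_0W/2$ of its links $l$ resist $(\bar\xi_l,\bar\lambda_l)$.

Let $I$ be the set of indices not used by the first $k$ links, and put

$$\nu:=\Big(\sum_{i\in I}n_i^2\Big)^{1/2},\qquad S_d:=\sum_{l=k}^{k+dW-1}X_l.$$

Let $D$ be the least $d\ge1$ with $S_d>\beta_0\nu dW$. If there is none, let $D:=0$.

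**Lemma 4.1** *If the block is obstructing and $D=0$, then the $(k+W)$-truncated answer is the true answer.*

**Proof.** At the restricted saddle point, $w_i=v_i=0$ for all $i\in I$ outside the block. By (3.6), $\|z\|\ge(\nu-S_1)/3\ge\nu/6$.

If $\nu=0$, all links of the block are calm. Otherwise, each link $l$ of the block that is not calm starts an interval $[l,j]$ on which the mean of $X$ exceeds $\beta\nu$. This interval ends before $k+2W$. Indeed, if it ended in the $d$th block from $k$ with $d\ge3$, its length would be at least $dW/3$, and its mean would be at most $3\beta_0\nu$.

Selecting such intervals greedily from the left, we cover all these links by disjoint intervals. Their total length is at most $S_2/(\beta\nu)\le p_0W/4$.

Hence at least $p_0W/4\ge2$ links of the block are calm and resist the rounded values of $(\xi_l,\lambda_l)$. Let $l<l'$ be two of them. By Lemma 3.4, one test holds at $l$. By Lemma 3.2, the corresponding variable vanishes at $l'$. Lemma 3.4 then gives the other test at $l'$, and Lemma 3.2 applies. □

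**Lemma 4.2** *The block is obstructing with probability at least $99/100$, and $\mathbb E D\le1/100$.*

**Proof.** Fix two nonincreasing sequences in $\mathcal G$. Given all earlier links, $a_l$ and $b_l$ are both regular with probability at least $\theta^2/4$, and they are exchangeable. So link $l$ resists with conditional probability at least $p_0$. By the Chernoff bound, fewer than $p_0W/2$ links resist with probability at most $\exp(-p_0W/8)$. A union bound over all pairs of sequences and (4.1) prove the first claim.

For $(2,\theta)$-queries no union bound is needed. A link with two quadratic terms and $\varphi_{a_l}''\ge\varphi_{b_l}''$ resists every pair, and $\exp(-5)<1/100$.

For the second claim we use a truncation argument of the kind familiar from complete convergence [11]. If $\nu=0$, then $D=0$, so we may normalize to $\nu=1$. For $j=1,2,4,\dots$, let $A_j$ be the event $\sum_{l=k}^{k+2j-1}X_l>\beta_0j$. If $j\le DW<2j$, then $A_j$ occurs. Hence $\mathbb E D\le\sum_j2j\,\mathbb P(A_j)$.

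The sum in $A_j$ consists of at most $4j$ numbers $|n_i|$, sampled without replacement from $I$, where $|I|\ge m/2$. Replace the numbers above $b:=\beta_0j/4$ by zero. The resulting sum has mean at most $6j/\sqrt m\le2b$, and the second moments of its terms total at most $V:=8j/m$.

Bennett's inequality [3] bounds the probability of exceeding the mean by $u$ by $(3V/(bu))^{u/b}$. It remains valid without replacement, because exponential moments can then only be smaller [10, Thm 4]. Taking $u=2b$ gives

$$\mathbb P(A_j)\le\frac{8j}m\,\#\{i\in I:|n_i|>\beta_0j/4\}+\frac{10^{-5}}{j^2}.$$

The sum of $j^2$ over the powers of two below $x$ is at most $4x^2/3$. Therefore

$$\mathbb E D\le\frac{16}m\cdot\frac43\cdot\frac{16}{\beta_0^2}+4\cdot10^{-5}<\frac1{100}.\qquad□$$

One difficulty remains. The event $D=0$ depends on all later links, so conditioning on it would destroy their uniform distribution. We avoid this by running the method on truncated answers, and retracting an answer only when an inspected link puts it in doubt.

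**Lemma 4.3** *Let $N=BW+1$ with an integer $B\ge0$. Consider a method that makes at most $B/2$ queries to $F$, each with at least $\theta m$ regular indices. The probability that it outputs $y\ge0$ with $F(y)\le\delta\rho_N^2$ is less than $1/2$.*

**Proof.** By fixing its random choices, we may assume that the method is deterministic. We extend it so that it proposes an admissible query after every finite list of answers. Its output is a function of the first $\lfloor B/2\rfloor$ answers.

Split the links into $B$ consecutive blocks of length $W$ and a last block containing only link $N-1$. Start with an empty list. In stage $j=1,\dots,B$, do the following.

1. Obtain the query that the method proposes after the current list.
2. Inspect block $j$, and append this query with its $jW$-truncated answer.
3. Remove every entry now known to be *faulty*, together with all later entries.

The entry of stage $i$ is faulty if block $i$ is not obstructing for its query, or if its number $D_i$ is positive. The first fault is known at stage $i$ and the second at stage $i+D_i-1$. In a final stage $B+1$, we inspect the last link and only carry out removals.

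The query of stage $i$ depends only on earlier blocks, so Lemma 4.2 applies to it. A fault of the first kind removes one entry, and a fault of the second kind removes at most $D_i$. The expected number of removals is thus at most $B/50$. With probability at least $24/25$, the final list has at least $B/2$ entries.

No entry of the final list is faulty, and each was proposed in response to the entries preceding it on that list. By Lemma 4.1, the list is an initial part of the true run of the extended method. It is also an initial part of the list held after stage $B$.

So, with probability at least $24/25$, the true output equals a fixed function of links $0,\dots,N-2$. By Lemma 3.1(c), a successful output together with those links determines $a_{N-1}$. Given those links, $a_{N-1}$ is uniform on at least $m/2$ indices. The success probability is therefore at most $1/25+2/m<1/2$. □

Together with §2, this yields the main theorem.

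**Theorem 4.4** *There is an absolute constant $C$, and for each $\theta\in(0,1]$ a constant $c>0$, such that for $2\le p\le c\sqrt m$ and $0<\varepsilon\le m^{-3}$,*

$$\frac c{\ln m}\min\Big\{m,\ \frac{\sqrt m}p\ln\frac1\varepsilon\Big\}\ \le\ Q(m,p,\theta,\varepsilon)\ \le\ C\min\Big\{1,\frac{\ln m}p\Big\}\sqrt m\,\ln\frac1\varepsilon.$$

*For $p=2$, the factor $1/\ln m$ on the left may be omitted. The upper bound is attained by a deterministic method. The lower bound already holds for differentiable, strongly convex $f$.*

**Proof.** For the upper bound, use Lemma 2.3(a) if $p<C_1\ln m$. Otherwise use Lemma 2.3(b) with $R=\min\{m,(p/(C_1\ln m))^2\}$.

For the lower bound, take $\kappa=2p^2$ and

$$N_0:=\min\Big\{\frac{\theta m}8,\frac{\ln(1/\varepsilon)}{36\delta}\Big\}\ge2,\qquad B:=\Big\lfloor\frac{N_0-1}W\Big\rfloor,\qquad N:=BW+1.$$

Let $f$ be the scaled function of Lemma 3.1(b). Scaling turns a $(p,\theta)$-query to $f$ into a $(p,\theta)$-query to $F$. By Lemma 3.3, the latter has at least $\theta m$ regular indices.

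We have $\rho_N^2\ge\exp(-12\delta N)\ge\varepsilon^{1/3}\ge m^2\varepsilon$ and $\delta\ge10K^2/m$. Hence $f(y)\le\varepsilon$ implies $F(2Ky)\le\delta\rho_N^2$.

By Lemma 4.3, a method that succeeds on every instance with probability at least $1/2$ needs more than $B/2$ calls. It therefore needs at least $(B+1)/2\ge N_0/(4W)$ calls. Finally, $\delta$ is a constant multiple of $\sqrt{\kappa/m}$, while $W=O(\ln m)$ in general and $W=O(1)$ for $p=2$. □

## 5 Modifications

### 5.1 Inexact treatment of all bounds

A linear equation solver of fixed relative accuracy reaches any accuracy after logarithmically many restarts. Iterative refinement also exists for linear programs [7], but there the tolerances are absolute and the rescaled bounds can become very large [8]. We show that with tolerances relative to the box, no comparable scheme exists for general convex functions.

Let $0<\zeta\le1$. A *$\zeta$-solver* receives a bounded box $Y=\prod_i[\ell_i,u_i]$ and a separable convex polynomial $\varphi$ of degree at most $p$. It returns a point $y$, with $f(y)$ and a subgradient, such that

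$$f(y)+\varphi(y)\le\min_Y(f+\varphi),\qquad\operatorname{dist}(y_i,[\ell_i,u_i])\le\zeta(u_i-\ell_i)\quad\text{for all }i.$$

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $\kappa:=\max\{2p^2,4/\zeta\}\le cm$ and $0<\varepsilon\le m^{-3}$. Suppose that a randomized method accesses $f$ only through a $\zeta$-solver. Suppose also that, for every $f\in\mathcal F_m$ and every such solver, it finds $y\ge0$ with $f(y)\le f^*+\varepsilon$ with probability at least $1/2$. Then its worst-case number of calls is at least*

$$\frac c{\ln m}\min\Big\{m,\ \sqrt{\frac m\kappa}\,\ln\frac1\varepsilon\Big\}.$$

**Proof.** The definition of a $\zeta$-solver is invariant under scaling, so we may work with $F$. Put $d_i:=u_i-\ell_i$. By a fixed rule, choose $\ell_i'\in\{\ell_i,\ell_i-\zeta d_i\}$ with $|\ell_i'|\ge\zeta d_i/2$. Exact minimization of $F+\varphi$ over $\prod_i[\ell_i',u_i]$ is a valid $\zeta$-solver. We show that every index of the resulting separable query is regular.

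Let $(x,q),(-x',-q')\in\Gamma_i$ with $x'\ge0$ and $x>\kappa(x'+|n_i|)$. Since $x\le2d_i$, we have $|n_i-x'|<\zeta d_i/2$, so $n_i-x'\ne\ell_i'$. Since $x>0$, we have $n_i<u_i$. Thus $n_i-x'$ and $n_i$ are interior points of $[\ell_i',u_i]$, and

$$q'=\varphi_i'(n_i)-\varphi_i'(n_i-x'),\qquad q\ge\varphi_i'(n_i+x)-\varphi_i'(n_i).$$

Lemma 3.3 gives $q'\le q$. The proof of Theorem 4.4 now applies with $\theta=1$ and the present $\kappa$. □

An index whose variable is fixed at a single value is also regular, because its graph has no point with $x>0$. Hence the lower bound of Theorem 4.4, with its factor $1/\ln m$, remains valid if fixed variables are counted as polynomial terms. This covers active-set steps and ordinary subgradient evaluations.

### 5.2 Bundle subproblems

For deterministic methods, the hard instance can be chosen to have the form of the subproblem in [9].

**Corollary 5.2** *Under the assumptions of Theorem 4.4, let a deterministic method make at most $Q$ queries, where $Q$ is below the lower bound stated there. Then, for some valid choice of returned subgradients, it fails on a function in $\mathcal F_m$ of the form*

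$$\tilde f(y)=\lambda_{\max}\Big(A_0-\sum_{i=1}^my_iA_i\Big)+\frac u2\|y\|^2,$$

*where $u>0$ and the $A_i$ are diagonal matrices of order at most $Q+2$.*

**Proof.** The method fails on some differentiable, strongly convex $f\in\mathcal F_m$. Choose $u>0$ such that $f_0:=f-\frac u2\|\cdot\|^2$ is convex. Replace $f_0$ by the maximum of its linearizations at the returned points, at the output, and at the solution of (1.1). This gives a function $\tilde f\le f$ of the stated form.

At each of these points, $\tilde f$ equals $f$ and has $\nabla f$ as a subgradient. So $\tilde f$ has the same solution and optimal value, and it belongs to $\mathcal F_m$. All answers remain valid for $\tilde f$, and the output still fails. □

**Remark 5.3** By (3.3), $\nabla F(w^*)=v^*$, which has exactly $N$ positive entries. For quadratic queries, Lemma 4.3 says that a constant multiple of $N$ solves is needed to reach accuracy $\delta\rho_N^2$. This is a worst-case counterpart of the dependence on positive multipliers observed in [9], and it holds for every rule for updating the multipliers and diagonal weights.

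## A Notation

| Symbol | Meaning |
|---|---|
| $p$, $\theta$ | degree and guaranteed fraction of the polynomial terms |
| $\kappa$, $K$ | permitted asymmetry, and $K=\sqrt{30\kappa}$ |
| $(a_l,b_l)$, $\rho_l$ | link $l$ and its scale $(1-3\delta)^l$ |
| $N$, $W$, $B$ | number of links, block length, number of full blocks |
| $P$, $P_J$, $\chi^j$ | nonincreasing profiles, truncated profiles, vertices of $P$ |
| $w(\xi)$, $v(\lambda)$ | partial solution and partial multiplier |
| $L$, $F$ | saddle function and unscaled hard function |
| $n_i$, $\Gamma_i$ | base point and centered graph of $\partial\varphi_i$ |
| $X_l$ | $\lvert n_{a_l}\rvert+\lvert n_{b_l}\rvert$ |
| $(x_l,q_l)$, $(-x_l',-q_l')$ | comparison points on $\Gamma_{a_l}$ and $\Gamma_{b_l}$ |
| $D$ | number of blocks after which the sum of the $X_l$ first becomes too large, or 0 |
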